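\documentclass{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cN}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}

\title{How Much Does Each Subdomain Improve the Generalization of Extended Physics-Informed Neural Networks?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An extended physics-informed neural network (XPINN) replaces the single network of a PINN by one network per subdomain. Its benefit has so far been judged by comparing upper bounds, which cannot show that either method has the smaller error. We prove matching upper and lower bounds for the loss minimizers themselves. We consider linear second-order PDEs in $d$ variables, $n$ noisy residual samples, and Barron-norm-constrained networks of any fixed depth and unlimited width. For solutions with $s+2$ derivatives in $L^p$, the best XPINN with $N$ subdomains has worst-case generalization error
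\[
n^{-2s_N/(2s_N+d)},\qquad s_N=s(1-\theta^N),\qquad \theta=\frac ds\Big(\frac1p-\frac12\Big)_+ .
\]
This is sharp up to logarithms for sine networks, and up to an error in the exponent that can be made arbitrarily small for tanh networks. Thus decomposition improves the rate exactly when $p<2$. In that case an optimally tuned PINN is no better than a linear smoother, every additional subdomain gains a power of $n$, and about $\log\log n$ subdomains are necessary and sufficient for the minimax rate. A data-driven decomposition attains the rate, and the lower bound holds even if the decomposition is chosen with knowledge of the solution. We also give a two-sided error formula for each individual solution, which shows when decomposition is harmful.
\end{abstract}

\section{Introduction}
Physics-informed neural networks (PINNs) \cite{raissi} solve a partial differential equation (PDE) by fitting its residual at sample points. Extended PINNs (XPINNs) \cite{xpinn} split the domain, give each part its own network, and couple the networks through interface conditions. Variants of this idea are now standard tools for multiscale problems \cite{fbpinn,apinn,helfert}. In experiments, however, decomposition sometimes lowers the error and sometimes raises it. A user therefore needs to know whether to decompose, where, and into how many parts.

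Hu, Jagtap, Karniadakis and Kawaguchi \cite{hu} began the theory of this question. They bounded the generalization error of both methods by Barron norms and proposed a tradeoff: a subdomain has a simpler target but fewer samples. Later analyses of XPINNs and their variants \cite{apinn,deryck} also give upper bounds. But the method with the smaller upper bound need not have the smaller error. Minimax lower bounds for PDEs \cite{lu} do not help here, since they apply to both methods equally. To decide the question one needs lower bounds for the PINN and the XPINN themselves, valid however they are tuned. We know of no earlier bounds of this kind.

In this paper we prove such bounds and match them from above. Theorem~\ref{thm:two} shows that subdomains $\Omega_i$ with norm budgets $B_i$ overfit by $\sum_i(|\Omega_i|/n)^\gamma B_i^{2-2\gamma}$, for an explicit $\gamma\in(\frac12,1)$ and any interface weights. Theorem~\ref{thm:adapt} turns this into a rule for choosing the decomposition from the data. Our main result, Theorem~\ref{thm:main}, gives the exact rate of the best XPINN with $N$ subdomains on Besov classes. One network loses a fraction $\theta$ of the smoothness of the solution, and $N$ networks lose the fraction $\theta^N$. Theorem~\ref{thm:exact} is the counterpart of Theorem~\ref{thm:two} for noise-free data. All results concern approximate global minimizers under norm control, as does the prior bound of \cite{hu}. We do not analyze gradient descent.

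Section 2 introduces the PDE, the two methods and the function space. Section 3 states the theorems and uses them to compare the methods. Section 4 gives analytical examples, and Section 5 concludes. The appendices contain all proofs and a discussion of related work.

\section{Preliminaries}
We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, $|\cdot|_p$ for the $p$-norm of a vector, and $|S|$ for the volume of a set.

\subsection{PDE Problem}
On $\Omega=(0,1)^d$ we consider
\[
\cL u^*=f\ \text{ in }\Omega,\qquad u^*=g\ \text{ on }\partial\Omega,\qquad
\cL=\sum_{i,j}A_{ij}\partial_i\partial_j+\sum_iA_i\partial_i+A_0 .
\]
\begin{assumption}
The coefficients are smooth on $\overline\Omega$, and $A_{11}$ has no zero there. Moreover $u^*\in C^2(\overline\Omega)$ and $|f|\le F$ for a fixed constant $F$.
\end{assumption}
This covers the Poisson, heat and wave equations. The boundary values are known. The residual data are
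\[
y_j=f(x_j)+\xi_j,\qquad j=1,\dots,n,
\]
where the $x_j$ are uniform on $\Omega$, the $\xi_j$ are standard Gaussian, and all are independent. We put $\ip{a}{b}=\frac1n\sum_ja_jb_j$ and $\|a\|_n^2=\ip aa$, identifying a function with its values at the $x_j$.

\subsection{PINN and XPINN}
A \emph{decomposition} is a partition of $\Omega$ into $T$ dyadic cubes, possibly of different sizes, grouped into $N$ nonempty subdomains $\Omega_1,\dots,\Omega_N$. Subdomains need not be connected. An XPINN is a tuple $v=(v_1,\dots,v_N)$ of sub-networks in $C^2(\overline\Omega)$. On $\Omega_i$ we set $v=v_i$ and $\cL v=\cL v_i$. A PINN is the case $N=T=1$. The training loss, the residual generalization error and the total generalization error are
\[
R_S(v)=\|\cL v-y\|_n^2+P(v),\qquad \cE(v)=\|\cL v-f\|^2,\qquad R_D(v)=\cE(v)+P(v).
\]
Here $P(v)\in[0,\infty]$ is the sum of the boundary and interface losses.
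\begin{assumption}\label{as:P}
(P1) $P(v)$ is unchanged if a function with compact support in the interior of a cube of $\Omega_i$ is added to $v_i$.
(P2) If the pieces of $v$ form a function in $C^2(\overline\Omega)$, then $P(v)\le C\|v-u^*\|^2_{H^2(\Omega)}$, with $C$ independent of the decomposition.
\end{assumption}
For example, $P(v)$ may be $\|v-g\|^2_{L^2(\partial\Omega)}$ plus penalties on the interface jumps of the value, the gradient and the residual. The weights of these penalties are arbitrary, and infinite weights give hard constraints. Our upper bounds are for $R_D$ and our lower bounds on overfitting are for $\cE$. They therefore also cover the testing loss of \cite{hu}, which lies between the two.

The results transfer to the solution when the Dirichlet problem is $H^2$-stable, as it is for the Poisson equation. Let $P(v)=\infty$ for $v\notin H^2(\Omega)$, and otherwise let $P(v)=\inf\{\|w\|_{H^2}^2:w=v-g\text{ on }\partial\Omega\}$. Then $R_D(v)$ is equivalent to $\|v-u^*\|_{H^2}^2$, uniformly over decompositions.

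\subsection{Neural Networks}
The activation is $\sigma=\sin$ or $\sigma=\tanh$. For a frequency bound $\omega\ge1$, define sets of neurons by
\begin{align*}
\cN_1(\omega)&=\{\sigma(w\cdot x+b):|w|_1\le\omega,\ b\in\R\},\\
\cN_{l+1}(\omega)&=\cN_l(\omega)\cup\Big\{\sigma\Big(b+\sum_ja_j\phi_j\Big):\phi_j\in\cN_l(\omega),\ |b|+|a|_1\le1\Big\}.
\end{align*}
Fix a depth $L\ge2$. A \emph{network} is a finite sum $\sum_ja_j\phi_j$ with $\phi_j\in\cN_{L-1}(\omega_j)$. The widths are unrestricted.

\subsection{Generalized Barron Space}
Fix an integer $k\ge3$, and put
\[
m=k-2,\qquad \alpha=m+\frac d2,\qquad \gamma=\frac{\alpha}{m+d},\qquad\text{so that}\quad 2-2\gamma=\frac d{m+d}.
\]
\begin{definition}
Let $\cK$ be the closure in $C^2(\overline\Omega)$ of the networks with $\sum_j|a_j|\omega_j^k\le1$. The Barron norm $\|\cdot\|_\cW$ is the norm with unit ball $\cK$. The local norm $\|u\|_{\cW(\Omega_i)}$ is the least norm of a function that equals $u$ on $\Omega_i$.
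\end{definition}
The set $\cK$ is bounded in $C^{k-1,1}(\overline\Omega)$ and hence compact in $C^2(\overline\Omega)$. This is the tree-like construction of \cite{ew,hu}, except that high frequencies are allowed and charged for, as in the two-layer norm of \cite{luoyang}. Some such change is needed. If all $\omega_j=1$ and $\sigma=\sin$, then every function in the space is analytic, and its norm cannot drop on restriction to an open set.

\begin{definition}
A \emph{design} is a decomposition together with budgets $B=(B_1,\dots,B_N)\in[0,\infty)^N$. Its hypothesis class and approximation error are
\[
\cV(B)=\{v:\|v_i\|_\cW\le B_i\text{ for all }i\},\qquad \cA(B)=\inf_{v\in\cV(B)}R_D(v).
\]
A \emph{trained network} of the design is any $\hat u\in\cV(B)$ with $R_S(\hat u)\le\inf_{\cV(B)}R_S+1/n$.
\end{definition}
A minimizer of $R_S$ plus any nondecreasing function of the norms $\|v_i\|_\cW$ is a trained network whose budgets are its own norms. Our bounds are uniform in the budgets, so they include penalized training.

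\section{Theory}
We use the following conventions. Constants $c,C>0$ may depend on $d,k,L,\cL,F$, the constant in (P2), and the parameters $\eta,s,p$ introduced below. The sample size $n$ is always larger than such a constant. Put
\[
\ell=\log n\ \text{ if }\sigma=\sin,\qquad \ell=n^{1/(m+d)}\ \text{ if }\sigma=\tanh .
\]
We write $X\preceq Y$ if $X\le\ell^{O(1)}Y$, where \emph{the exponent $O(1)$ depends only on $d,s,p$, and not on $k$}. We write $X\approx Y$ if $X\preceq Y\preceq X$. For sine networks, $\approx$ is thus equality up to logarithms. For tanh networks it is equality up to a factor $n^{O(1/k)}$. In the tanh case we assume $k\ge k_0(d,s,p,\eta)$, so that the finitely many powers of $\ell$ in the proofs are as small a power of $n$ as we need.

The \emph{overfitting term} of a design is
\begin{equation}\label{eq:Delta}
\Delta=\sum_{i=1}^N\Delta_i,\qquad \Delta_i=\Big(\frac{|\Omega_i|}n\Big)^{\gamma}B_i^{2-2\gamma}.
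\end{equation}
The \emph{resolution} $h_i\in(0,\infty]$ of the $i$-th sub-network is defined by either of the equivalent identities
\begin{equation}\label{eq:h}
\Delta_i=\frac{|\Omega_i|}{nh_i^d},\qquad B_i=\Big(\frac{|\Omega_i|}{n}\Big)^{1/2}h_i^{-m-d}.
\end{equation}
The proofs show that $h_i$ is the length scale down to which this sub-network follows the noise.

\begin{definition}
Fix a small $\eta\in(0,\frac12)$. A design is \emph{admissible} if the volumes of its $T$ cubes, and all the $h_i^d$, are at least $Tn^{\eta-1}$.
\end{definition}
For a PINN this says only that the budget stays a small power of $n$ below the level $h^d=1/n$ at which the noise can be interpolated. Some upper limit on the budget is unavoidable in a lower bound. With a huge budget, any smooth estimator becomes a loss minimizer after thin spikes are added at the samples.

\subsection{A Two-Sided Generalization Bound (Theorem \ref{thm:two})}
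\begin{theorem}\label{thm:two}
For every solution $u^*$, the following holds with probability at least $1-1/n$, simultaneously for all admissible designs and all their trained networks $\hat u$:
\begin{gather}
\cA(B)\le R_D(\hat u)\preceq\cA(B)+\Delta+T/n,\label{eq:up}\\
\Delta\preceq\cE(\hat u)+\cA(B/2)+T/n.\label{eq:low}
\end{gather}
\end{theorem}
Whenever $\Delta$ dominates $\cA(B/2)+T/n$, the error is therefore $\approx\Delta$. The interface weights do not appear. Even exact interface conditions do not reduce the leading term by sharing samples between subdomains.

\subsection{Adaptive Domain Decomposition (Theorem \ref{thm:adapt})}
\begin{theorem}\label{thm:adapt}
There is $\kappa_0=\kappa_0(d)$ with the following property. Let $\mathfrak F$ be any nonempty family of admissible designs. Choose a design in $\mathfrak F$ and $\hat u\in\cV(B)$ that together minimize
\begin{equation}\label{eq:rule}
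R_S(v)+2\ell^{\kappa_0}(\Delta+T/n)
\end{equation}
to within $1/n$. Then, with probability at least $1-1/n$,
\[
R_D(\hat u)\preceq\inf_{\mathfrak F}\big\{\cA(B)+\Delta+T/n\big\}.
\]
\end{theorem}
The criterion \eqref{eq:rule} involves only the data, and its output is a trained network of the selected design.

\subsection{The Exact Rate with $N$ Subdomains (Theorem \ref{thm:main})}
Let $1\le p\le\infty$ and $s>d/\min(p,2)$. Let $\mathcal U$ consist of the restrictions to $\Omega$ of the unit ball of the Besov space $B^{s+2}_{p,\infty}(\R^d)$. Small $p$ allows the roughness of the solution to concentrate on small sets, which is the classical setting of adaptive methods. Define
\[
\delta=\Big(\frac1p-\frac12\Big)_+,\qquad\theta=\frac{d\delta}s,\qquad s_N=s(1-\theta^N),\qquad\rho_{n,N}=n^{-2s_N/(2s_N+d)}.
\]
Since $s_1=s-d\delta>d/2$, the number $\eta_0=\frac{2s}{2s+d}\big(1-\frac d{2s_1}\big)$ is positive.

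Let $\mathfrak F_N$ be the family of admissible designs with at most $N$ subdomains and $T\le n\rho_{n,N}$ cubes. The limit on $T$ says that the geometry has no more degrees of freedom than an estimator with error $\rho_{n,N}$ can afford. It places no restriction on PINNs.

\begin{theorem}\label{thm:main}
Let $k\ge s+2$, $\eta<\eta_0$ and $1\le N\le\log n$.
\begin{enumerate}
\item[(i)] For every $u^*\in\mathcal U$, with probability at least $1-1/n$, the rule \eqref{eq:rule} applied to $\mathfrak F_N$ gives
\[R_D(\hat u)\preceq\rho_{n,N}.\]
\item[(ii)] There is $u^*\in\mathcal U$, depending on $n$ and $N$, such that with probability at least $1-1/n$, every trained network of every design in $\mathfrak F_N$ satisfies
\[\cE(\hat u)\succeq\rho_{n,N}.\]
\end{enumerate}
\end{theorem}
In (ii) the subdomains and budgets may be chosen after seeing both the data and $u^*$.

The solution in (ii) oscillates on $N+1$ patches, each smaller and of higher frequency than the one before. With only $N$ sub-networks, one of them must serve two patches. It needs the budget of the finer patch, and then overfits on the volume of the larger one. Balancing these losses between all consecutive patches produces the geometric term $\theta^N$.

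\subsection{Noise-Free Data (Theorem \ref{thm:exact})}
With exact data many networks have zero loss. A generalization bound that depends only on the norms must hold for the worst of them, whose error we can also determine.
\begin{theorem}\label{thm:exact}
Let $\sigma=\sin$ and $y_j=f(x_j)$. Fix a decomposition whose cubes have volume at least $(\log n)^5/n$, and budgets $B_i\ge2\|u^*\|_{\cW(\Omega_i)}$. With probability at least $1-1/n$,
\[
c\,n^{-2\alpha/d}\sum_iB_i^2\le\sup\{\cE(v):v\in\cV(B),\ R_S(v)=0\}\le C\Big(\frac{\log^5n}{n}\Big)^{2\alpha/d}\sum_iB_i^2 .
\]
\end{theorem}

\subsection{Comparing XPINN and PINN by Theorem \ref{thm:two}}
Let $b=\|u^*\|_\cW$ and $b_i=\|u^*\|_{\cW(\Omega_i)}$. Give each network twice the norm of its target, which is the norm bound that underlies the prior estimate of \cite{hu}. Then $\cA(B/2)=0$. Suppose that both designs are admissible and that their terms $T/n$ are negligible. By Theorem~\ref{thm:two}, the actual errors are $\approx n^{-\gamma}$ times
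\begin{equation}\label{eq:compare}
b^{2-2\gamma}\quad\text{(PINN)}\qquad\text{and}\qquad\sum_{i=1}^N|\Omega_i|^\gamma\,b_i^{2-2\gamma}\quad\text{(XPINN)}.
\end{equation}
The ratio of these numbers is the ratio of the errors, up to powers of $\ell$. By contrast, the upper bounds of \cite{hu} lead to $b^3$ and $\sum_i|\Omega_i|^{1/2}b_i^3$, up to logarithms. For noise-free data, Theorem~\ref{thm:exact} gives $b^2$ and $\sum_ib_i^2$.

\subsection{Comparing XPINN and PINN by Theorem \ref{thm:main}}
No estimator has worst-case error of smaller order than $n^{-2s/(2s+d)}$ on $\mathcal U$. This is the usual minimax bound \cite{dj,lu}, obtained from Assouad's lemma with disjoint bumps of side $r=n^{-1/(2s+d)}$ and height $cr^{s+2}$. For sine networks, Theorem~\ref{thm:main} therefore has the following consequences.
\begin{itemize}
\item If $p\ge2$, then $\theta=0$. The PINN is minimax up to logarithms, and no decomposition improves its exponent.
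\item If $p<2$, the best PINN has the slower rate $n^{-2s_1/(2s_1+d)}$, at every fixed depth. This is the rate of linear smoothers \cite{dj}.
\item If $p<2$, then $s_{N+1}>s_N$, so every additional subdomain gains a power of $n$. In particular, two shallow sub-networks beat one network of any fixed depth.
\item If $p<2$, the minimax rate is reached up to logarithms exactly when $\theta^N\log n=O(\log\log n)$. The number of subdomains required is $(1+o(1))\log\log n/\log(1/\theta)$.
\end{itemize}
For tanh networks the exponents are the same up to $O(1/k)$. For each fixed $N$, the strict improvement from $N$ to $N+1$ thus holds once $k$ is large enough.

\section{Analytical Examples}
In this section $\sigma=\sin$. The first two examples use the budgets of \eqref{eq:compare} and a small constant $c_0>0$. For small $c_0$ their designs are admissible and $T/n$ is negligible.

\subsection{Case where XPINN Outperforms PINN}
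Let $u^*(x)=r^2\psi(x/r)$, where $0\ne\psi\in C_c^\infty(\Omega)$ and $r\asymp n^{-c_0}$ is dyadic. Lemma~\ref{lem:embed} and the boundedness of $\cK$ in $C^{k-1,1}$ give $b\asymp r^{-m}$. Take $\Omega_1=(0,r)^d$ and let $\Omega_2$ be its complement. Then $b_1\asymp b$, $b_2=0$ and $T=O(\log n)$. By \eqref{eq:compare}, the error of the XPINN is $\approx r^{d\gamma}$ times that of the PINN.

\subsection{Case where XPINN is Worse Than PINN}
Let $u^*(x)=\sin(1+x_1)$, and take $N\asymp n^{c_0}$ equal cubes as subdomains. The numbers $b$ and $b_i$ all lie in $[\sin1,1]$. The error of the XPINN is therefore $\approx N^{1-\gamma}$ times that of the PINN, even with exact interface conditions. This is the largest loss that \eqref{eq:compare} allows, because $b_i\le b$ and $\sum_i|\Omega_i|^\gamma\le N^{1-\gamma}$.

\subsection{Illustration of the Gain per Subdomain}
Take $d=2$, $p=1$ and $s=3$, so that $\theta=1/3$. The best rates with one, two and three subdomains are $n^{-2/3}$, $n^{-8/11}$ and $n^{-26/35}$. The minimax rate is $n^{-3/4}$. Most of the possible gain comes from the first split.

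\section{Conclusion}
For norm-controlled networks, decomposition improves the rate of convergence exactly when the roughness of the solution can concentrate in space. A single norm imposes one resolution on the whole domain. An XPINN has $N$ resolutions, and its loss of smoothness decays as $\theta^N$. The tradeoff proposed in \cite{hu} is real, and \eqref{eq:Delta} gives its size.

Our constants depend on the dimension and the depth. The rule \eqref{eq:rule} is a statistical guarantee, and we have not given an efficient algorithm for it. Nonlinear equations, the dynamics of gradient descent, and the exact exponent for tanh networks at fixed $k$ are not treated here.

\appendix
\section{Preliminary: Standard Tools}
Throughout, $\zeta_j$ are independent uniform signs. The \emph{Rademacher sum} of a class at points $z_1,\dots,z_q$ is $\E\sup_e|\sum_j\zeta_je(z_j)|$. We use symmetrization, Dudley's entropy bound, the sub-Gaussian maximal inequality, and the Chernoff, bounded differences and Gaussian concentration inequalities \cite{blm}. We also use the following facts.

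\textbf{(F1)} (Contraction \cite{lt}.) If the $\Phi_j$ are $1$-Lipschitz, then $\E\sup_e\sum_j\zeta_j\Phi_j(e(z_j))\le\E\sup_e\sum_j\zeta_je(z_j)$. If also $\Phi_j(0)=0$, the same holds with absolute values and a factor $2$.

\textbf{(F2)} (\cite{abch}.) Consider a class of functions on $n$ points, bounded by $\lambda$, whose fat-shattering dimension at scale $\tau/4$ is at most $q$, where $q\ge1$ and $\tau\le\lambda$. It has a $\tau$-net in the maximum norm of log-cardinality at most $Cq\log^2(Cn\lambda/\tau)$.

\textbf{(F3)} (Talagrand's inequality \cite{blm}.) Let $Z=\sup_e|\|e\|_n^2-\|e\|^2|$ over a class with $|e|\le\lambda$ and $\|e\|\le R$. With probability at least $1-e^{-z}$, we have $Z\le2\E Z+C\lambda R\sqrt{z/n}+C\lambda^2z/n$.

\textbf{(F4)} (Wavelets \cite{meyer}.) Write $\psi_{r,\mu}(x)=r^{2-d/2}\psi(x/r-\mu)$ for $\mu\in\mathbb Z^d$. There are finitely many compactly supported generators $\psi$, of any prescribed finite smoothness, with the following property. Every $u$ in the unit ball of $B^{s+2}_{p,\infty}(\R^d)$ has an expansion in the functions $\psi_{r,\mu}$, $r=1,\frac12,\frac14,\dots$, whose coefficient vector $c_r$ at level $r$ satisfies $|c_r|_p\le Cr^{s+d/2-d/p}$.

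The \emph{core} $Q^\circ$ of a cube $Q$ is the concentric cube of half the side. We call the sample \emph{regular} if every dyadic cube of volume at least $(\log n)^5/n$, and also its core, contains between half and twice its expected number of points. By Chernoff's inequality, this has probability at least $1-1/(2n)$.

\section{Proofs for the Barron Space}
\begin{lemma}\label{lem:embed}
Fix $\psi\in C_c^{k+d+1}(\R^d)$. Let $0<r\le1$, and let $v=\sum_\mu c_\mu\psi_{r,\mu}$ be a finite sum. Then $\|v\|_{H^2}\le C|c|_2$. Moreover $\|v\|_\cW\le Cr^{-\alpha}|c|_2$ for $\sigma=\sin$, and $\|v\|_\cW\le Cr^{-\alpha-1}|c|_2$ for $\sigma=\tanh$. In both cases,
\begin{equation}\label{eq:embed}
\|v\|_\cW\le C\ell^{1+m/d}r^{-\alpha}|c|_2\qquad\text{if }r\ge n^{-1/d}.
\end{equation}
\end{lemma}
\begin{proof}
The supports have bounded overlap, so $\|\partial^\beta v\|_{L^2(\R^d)}\le Cr^{2-|\beta|}|c|_2$ for $|\beta|\le k+d+1$. This gives the first claim. For $k'\in\{k,k+1\}$, the Cauchy--Schwarz inequality and Plancherel's theorem give
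\[
\int(1+|w|_1)^{k'}|\hat v(w)|\,dw\le Cr^{-k'-d/2}\big\|(1+r|w|_1)^{k+d+1}\hat v\big\|_{L^2}\le Cr^{2-k'-d/2}|c|_2 .
\]
Fourier inversion writes $v$ as a superposition of the functions $\sin(w\cdot x+b)$. Taking $k'=k$ settles the sine case.

For tanh we take $k'=k+1$. It then suffices to show that $\|\sin(w\cdot x+b)\|_\cW\le C\omega^{k+1}$, where $\omega=\max(1,|w|_1)$. Let $G(t)=\chi(t/\omega)\sin(t+b)$, with a fixed smooth cutoff $\chi$ equal to $1$ on $[-1,1]$. Each derivative of $G$ has $L^1$ norm $O(\omega)$. The Littlewood--Paley decomposition therefore gives $G'=\sum_{j\ge0}g_j$, where $\hat g_j$ is supported in $[-2^{j+1},2^{j+1}]$, $\int g_j=0$, and $\|g_j\|_{L^1}\le C\omega2^{-j(k+1)}$.

The Fourier transform of $\tanh'$ is smooth and positive. Dividing by its dilate on the support of $\hat g_j$, we obtain $g_j=a_j*2^j\tanh'(2^j\cdot)$ with $\int a_j=0$ and $\|a_j\|_{L^1}\le C\|g_j\|_{L^1}$. Integration gives $G=\sum_ja_j*\tanh(2^j\cdot)$. Substituting $t=w\cdot x$, we get a representation on $\Omega$ of cost at most $\sum_j\|a_j\|_{L^1}(2^j\omega)^k\le C\omega^{k+1}$.

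Finally, in the tanh case $\ell^{1+m/d}=n^{1/d}$, which gives \eqref{eq:embed}.
\end{proof}

We fix a bump $\varphi\in C_c^\infty(\Omega)$ that equals $x_1^2/2$ on a neighborhood of the core of $\Omega$. For a cube $Q=x_Q+(0,r)^d\subset\Omega$, put $\varphi_Q(x)=r^{2-d/2}\varphi((x-x_Q)/r)$. On $Q^\circ$ we have $\cL\varphi_Q=r^{-d/2}(A_{11}+O(r))$. Hence there is $r_*\in(0,1)$ such that for $r\le r_*$,
\begin{equation}\label{eq:bump}
|\cL\varphi_Q|\le Cr^{-d/2}\ \text{ on }Q,\qquad|\cL\varphi_Q|\ge cr^{-d/2}\ \text{ on }Q^\circ .
\end{equation}

\section{Proofs of Rademacher Complexity}
A \emph{mesh} is a finite family of disjoint cubes in $\Omega$, called cells. We write $\Pi$ for the $L^2$ projection onto the functions that are polynomials of degree less than $m$ on each cell. The next lemma shows that subtracting $\Pi\cL v$ gains a factor $h^m$ in the Rademacher sum.

\begin{lemma}\label{lem:rad}
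Suppose that all cells have side at most $h\le1$. For points $z_1,\dots,z_q$ in the cells and numbers $|t_j|\le1$,
\[
\E\sup_{v\in\cK}\Big|\sum_{j=1}^q\zeta_jt_j(\cL v-\Pi\cL v)(z_j)\Big|\le Ch^m\sqrt{q\log(2q/h)} .
\]
\end{lemma}
\begin{proof}
Call a class \emph{small} if it is bounded by $C$ and its Rademacher sum at any $q$ points is at most $C\sqrt{q\log(2q/h)}$. By (F1), smallness is preserved, with a new $C$, under sums, absolutely convex hulls, multiplication by a fixed bounded function, and composition with a fixed Lipschitz function. It is also preserved under products, since $4ab=(a+b)^2-(a-b)^2$. Put $\omega_*=qh^{-m}$ and
\[
\mathcal G_l=\{\omega^{-|\beta|}\partial^\beta\phi:\ \phi\in\cN_l(\omega),\ 1\le\omega\le\omega_*,\ |\beta|\le k\}.
\]
The elements of $\mathcal G_1$ have the form $t\sigma^{(i)}(w\cdot x+b)$, with $|t|\le1$, $|w|_1\le\omega_*$ and $i\le k$. Up to a uniform error $1/q$, we may assume $|b|\le\omega_*+C\log(2q)$. Thus $\mathcal G_1$ has a uniform $2/q$-net of cardinality $(2q\omega_*)^C$, and it is small by the maximal inequality.

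By the chain rule, $\omega^{-|\beta|}\partial^\beta\sigma(u)$ is a sum of boundedly many products of a factor $\sigma^{(i)}(u)$ and factors $\omega^{-|\beta'|}\partial^{\beta'}u$. For a neuron $\sigma(u)\in\cN_{l+1}(\omega)\setminus\cN_l(\omega)$, the function $u$ and these normalized derivatives lie in the absolutely convex hull of $\mathcal G_l\cup\{1\}$. By induction, $\mathcal G_{L-1}$ is small.

By linearity and continuity, it suffices to take the supremum over $v=\omega^{-k}\phi$ with $\phi\in\cN_{L-1}(\omega)$. Let $Rv$ be $\cL v$ minus its Taylor polynomial of degree $m-1$ at the center $o$ of each cell. Then
\[
Rv(z)=\sum_{|\beta|=m}\frac m{\beta!}(z-o)^\beta\int_0^1(1-t)^{m-1}\,\partial^\beta\cL v(o+t(z-o))\,dt .
\]
For $\omega\le\omega_*$ the functions $\partial^\beta\cL v$ form a small class. Jensen's inequality and (F1) then give the claimed bound for $Rv$. For $\omega>\omega_*$, the derivatives of $\cL v$ of order less than $m$ are at most $C/\omega_*$. Hence $|Rv|\le Ch^m/q$, and the bound is trivial.

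Finally, $\cL v-\Pi\cL v=Rv-\Pi Rv$. The value $\Pi Rv(z_j)$ is the average, over the cell of $z_j$, of $Rv$ times a kernel bounded by $C$. Parametrize all cells by the unit cube and apply Jensen's inequality once more. The bound for $\Pi Rv$ then follows from the bound for $Rv$.
\end{proof}

\begin{lemma}\label{lem:norm}
Fix a decomposition, budgets $B$, and a mesh that refines the decomposition. Suppose that the cells in $\Omega_i$ have side at most $h_i'\le1$ and that all cells have volume at least $\upsilon$. Put $H^2=\sum_iB_i^2(h'_i)^{2m}$. There is a constant $C_1$ such that, if $z\ge\log^4n$ and $\upsilon\ge C_1z/n$, then with probability at least $1-e^{-z}$,
\[
\big|\|e\|_n^2-\|e\|^2\big|\le\tfrac12\|e\|^2+C(H^2\log n+F^2)\frac zn
\]
for all $e=\cL v-tf$ with $v\in\cV(B)$ and $|t|\le1$. For the subclass $t=0$, the same statement holds without $F^2$.
\end{lemma}
\begin{proof}
First restrict to $\|e\|\le R$. Consider any $q\le n$ points, of which $q_i$ lie in $\Omega_i$, and write
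\[
e=\Pi e+(\cL v-\Pi\cL v)-t(f-\Pi f).
\]
The reproducing kernel of the range of $\Pi$ is at most $C/\upsilon$ on the diagonal, and $\|\Pi e\|\le R$. So the first term has Rademacher sum at most $CR\sqrt{q/\upsilon}$. By Lemma~\ref{lem:rad}, the second contributes at most $C\sum_iB_i(h_i')^m\sqrt{q_i\log n}\le CH\sqrt{q\log n}$. The third contributes at most $CF\sqrt q$. The Rademacher sum of the class is therefore at most $\lambda\sqrt q$, where
\[
\lambda^2=C(R^2/\upsilon+H^2\log n+F^2).
\]
Taking $q=1$ gives $|e|\le\lambda$. If $q$ points are shattered at scale $\tau$, then $\tau q\le\lambda\sqrt q$. By (F2), for $\lambda/\sqrt n\le\tau\le\lambda$ the class has a $\tau$-net on the sample, in the maximum norm, of log-cardinality at most $C(\lambda/\tau)^2\log^2n$.

Let $Z$ be as in (F3). For $e,e'$ in the class,
\[
\|e^2-e'^2\|_n\le2\sqrt{R^2+Z}\,\max_j|e(x_j)-e'(x_j)|.
\]
Symmetrization and Dudley's bound, truncated at $\tau=\lambda/\sqrt n$, give $\E Z\le C\lambda n^{-1/2}\log^2n\,\sqrt{R^2+\E Z}$. Hence $\E Z\le R^2/16+C\lambda^2z/n$. By (F3), $Z\le R^2/4+C\lambda^2z/n$ with probability at least $1-e^{-z}$.

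Choose $R^2=C_1(H^2\log n+F^2)z/n$ with $C_1$ large. Then $Z\le R^2/2$. This proves the claim for $\|e\|\le R$. If $\|e\|>R$, apply it to $Re/\|e\|$, which belongs to the class. When $t=0$, the term with $F$ never arises.
\end{proof}

\section{Proofs of Main Results}
For a design we write $\Gamma=\Delta+T/n$.

\subsection{One Event for All Designs}
\begin{lemma}\label{lem:event}
With probability at least $1-1/n$, the following hold for all admissible designs and all $e=\cL v-f$ with $v\in\cV(B)$.
\begin{enumerate}
\item[(a)] $\big|\|e\|_n^2-\|e\|^2\big|\le\frac12\|e\|^2+C\ell^5(n^{-\eta}\Gamma+T/n)$.
\item[(b)] $|\ip\xi e|\le\ell^{O(1)}\|e\|_n\sqrt\Gamma+C\ell^{-2}\Gamma$.
\item[(c)] If $\Delta\ge\ell^4T/n$, there is $w\in\cV(B/2)$, made of bumps supported in the interiors of the cubes of the decomposition, such that $2\ip\xi{\cL w}-2\|\cL w\|_n^2\ge c\Delta/\ell$.
\end{enumerate}
The exponent in (b) depends only on $d$.
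\end{lemma}
\begin{proof}
\textbf{Rounding.} Let $\bar h_i$ be the largest power of two not exceeding $\min(h_i,1)$. Define $\bar B_i$ and $\bar\Delta_i$ from $\bar h_i$ by \eqref{eq:h}. Then $\bar B_i\ge B_i$ and $\bar\Delta=\sum_i\bar\Delta_i\le2^d\Gamma$. There are at most $n^{3T}$ rounded admissible designs with $T$ cubes. Indeed, each cube, its subdomain label and its value of $\bar h_i$ can be chosen in at most $n$ ways each. It therefore suffices to show that, for each rounded design, the probability that the sample is regular and one of the statements fails is at most $Cn^{-5T}$. Put $z=T\ell^4$.

\textbf{Proof of (a).} Split each cube of $\Omega_i$ that is larger than $\bar h_i$ into cells of side $\bar h_i$. By admissibility, the cell volumes and the $\bar h_i^d$ are at least $\upsilon=2^{-d}Tn^{\eta-1}\ge C_1z/n$. Moreover
\[
\sum_i\bar B_i^2\bar h_i^{2m}=\sum_i\bar\Delta_i\bar h_i^{-d}\le\bar\Delta/\upsilon .
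\]
Lemma~\ref{lem:norm} with budgets $\bar B$ gives (a).

\textbf{Proof of (b).} Condition on a regular sample. Let $\kappa\in(\ell^{-3}/2,\ell^{-3}]$ be a power of two, and form the mesh as in (a) with $\kappa\bar h_i$ in place of $\bar h_i$. It has at most $T+\kappa^{-d}n\bar\Delta$ cells. Let $\Pi'$ be the orthogonal projection of $\R^n$ onto the span of $f$ and the piecewise polynomials. Its rank is at most $C\kappa^{-d}n\Gamma$. We have
\[
\ip\xi e=\ip{\Pi'\xi}e+\ip{\xi-\Pi'\xi}{\cL v-\Pi\cL v}.
\]
Take the supremum of the absolute value over $v\in\cV(\bar B)$ with $\|e\|_n\le R$. The first term contributes at most $CR\sqrt{\kappa^{-d}\Gamma}$ in expectation.

In the second term, drop the constraint on $\|e\|_n$. The vector $\Pi'\xi$ is centered and independent of $\xi-\Pi'\xi$. By Jensen's inequality, replacing $\xi-\Pi'\xi$ by $\xi$ can only increase the expected supremum. Write $\xi_j=\zeta_j|\xi_j|$ and use $\E\max_j|\xi_j|\le C\sqrt{\log n}$. Since $\Omega_i$ contains at most $2n|\Omega_i|$ samples, Lemma~\ref{lem:rad} bounds the expected supremum by
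\[
C\log n\sum_i\bar B_i(\kappa\bar h_i)^m\sqrt{|\Omega_i|/n}=C\kappa^m\bar\Delta\log n\le C\ell^{-2}\Gamma .
\]
The supremum of $|\ip\xi e|$ over $\|e\|_n\le R$ is an $R/\sqrt n$-Lipschitz function of $\xi$. It thus exceeds its mean by more than $R\sqrt{2z/n}\le2R\ell^2\sqrt\Gamma$ with probability at most $e^{-z}$. Always $\|e\|_n\le n^C$. A union bound over the $O(\log n)$ dyadic values of $R$ in $[n^{-2},2n^C]$ gives
\[
|\ip\xi e|\le\ell^{O(1)}(\|e\|_n+n^{-2})\sqrt\Gamma+C\ell^{-2}\Gamma .
\]
The term with $n^{-2}$ is absorbed by the last term, because $\Gamma\ge1/n$.

\textbf{Proof of (c).} Put $h_i'=2^J\bar h_i$, where $2\ell^{1/d}\le2^J<4\ell^{1/d}$. Then $h_i'\le4\ell^{1/d}h_i$. If $h_i'\le r_*$, then also $h_i'\ge\ell^{1/d}h_i$. For each $i$ with $h_i'\le r_*$, collect all dyadic cubes $Q$ of side $h_i'$ that are contained in a cube of $\Omega_i$. Let $M_i$ be their number, and let $M=\sum_iM_i$. This collection depends only on the rounded design.

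Each cube of $\Omega_i$ with side less than $h'_i$ contributes less than $1$ to $|\Omega_i|(h_i')^{-d}$. The indices with $h_i'>r_*$ contribute at most $r_*^{-d}$ in total. Hence, when $\Delta\ge\ell^4T/n$,
\[
M\ge\sum_{i=1}^N|\Omega_i|(h_i')^{-d}-T-r_*^{-d}\ge cn\Delta/\ell\ge\ell^2T .
\]
Condition on a regular sample. By \eqref{eq:bump}, $c\le\|\cL\varphi_Q\|_n^2\le C$. The variables $Z_Q=\ip\xi{\cL\varphi_Q}$ are thus independent centered Gaussians with variances of order $1/n$. It follows that $\sum_Q|Z_Q|\ge cM/\sqrt n$, except with probability $e^{-cM}\le n^{-5T}$. Put
\[
w=c_1n^{-1/2}\sum_Q\operatorname{sign}(Z_Q)\varphi_Q ,
\]
and let $w_i$ consist of the terms with $Q\subset\Omega_i$. If the constant $c_1$ is small, then
\[
2\ip\xi{\cL w}-2\|\cL w\|_n^2\ge(2cc_1-Cc_1^2)M/n\ge c'\Delta/\ell .
\]
Finally $M_i\le|\Omega_i|(h_i')^{-d}$. So \eqref{eq:embed} and \eqref{eq:h} give
\[
\|w_i\|_\cW\le Cc_1\ell^{1+m/d}(h_i')^{-m-d}\sqrt{|\Omega_i|/n}\le Cc_1B_i\le B_i/2 .\qedhere
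\]
\end{proof}

\subsection{Proofs of Theorems \ref{thm:two} and \ref{thm:adapt}}
We work on the event of Lemma~\ref{lem:event}. For $v\in\cV(B)$ and $e=\cL v-f$, put
\[
\Lambda(v)=R_S(v)-\|\xi\|_n^2=\|e\|_n^2-2\ip\xi e+P(v).
\]
By (b), $2|\ip\xi e|\le\frac12\|e\|_n^2+\ell^{O(1)}\Gamma$. Together with (a), this gives $\kappa_0=\kappa_0(d)$ such that
\begin{equation}\label{eq:sandwich}
\tfrac14R_D(v)-\ell^{\kappa_0}\Gamma\le\Lambda(v)\le3R_D(v)+\ell^{\kappa_0}\Gamma .
\end{equation}
A trained network minimizes $\Lambda$ to within $1/n\le\Gamma$, so \eqref{eq:up} follows. Now let $\hat u$ be selected by \eqref{eq:rule}. For every design in $\mathfrak F$ and every $v$ in its class, \eqref{eq:sandwich} gives
\[
\tfrac14R_D(\hat u)\le3R_D(v)+3\ell^{\kappa_0}\Gamma+1/n .
\]
This proves Theorem~\ref{thm:adapt}.

It remains to prove \eqref{eq:low}. We may assume $\Delta\ge\ell^4T/n$, since otherwise there is nothing to prove. Then $\Gamma\le2\Delta$. Let $v_0\in\cV(B/2)$, and let $w$ be as in (c). Then $v_0+w\in\cV(B)$, and $P(v_0+w)=P(v_0)$ by (P1). Put $e_0=\cL v_0-f$ and $\hat e=\cL\hat u-f$. We obtain
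\[
-2|\ip\xi{\hat e}|\le\Lambda(\hat u)\le\Lambda(v_0+w)+\frac1n\le2\|e_0\|_n^2+2|\ip\xi{e_0}|+P(v_0)-\frac{c\Delta}\ell+\frac1n .
\]
Apply (b) to both inner products. The terms $C\ell^{-2}\Gamma$ and $1/n$ are absorbed by $c\Delta/\ell$. This leaves
\[
\frac{c\Delta}{2\ell}\le\ell^{O(1)}\big(\|\hat e\|_n+\|e_0\|_n\big)\sqrt\Delta+2\|e_0\|_n^2+P(v_0).
\]
Using (a), we conclude that
\[
\Delta\preceq\|\hat e\|_n^2+\|e_0\|_n^2+P(v_0)\preceq\cE(\hat u)+R_D(v_0)+T/n+n^{-\eta}\Delta .
\]
Absorb the last term on the left and take the infimum over $v_0$. \qed

\subsection{The Scales Used for Theorem \ref{thm:main}}
Given $N$ and a number $D>1$, define, with $0^0=1$,
\[
\eps=D^{-s_N/d},\qquad V_0=1,\quad r_0=\eps^{1/s},\qquad V_j=V_{j-1}D^{-\theta^{N-j}},\quad r_j=(V_{j-1}/D)^{1/d}\quad(1\le j\le N).
\]
A region of volume $V_{j-1}$ has $D$ degrees of freedom at resolution $r_j$. The sequences $V_0,\dots,V_N$ and $r_1,\dots,r_N$ are nonincreasing. We claim that
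\begin{equation}\label{eq:scales}
r_j^s=\eps V_j^\delta\quad\text{and}\quad V_j\ge r_j^d\quad(0\le j\le N),\qquad V_N=r_N^d=\eps^{d/s_1}.
\end{equation}
The case $j=0$ is immediate. For $j\ge1$, write $V_j=D^{-\varsigma_j}$ with $\varsigma_j=\theta^{N-1}+\dots+\theta^{N-j}$ and $\varsigma_0=0$. Since $\delta=s\theta/d$, the first identity reads $1+\varsigma_{j-1}=1-\theta^N+\theta\varsigma_j$, which is true. Also $V_j/r_j^d=D^{1-\theta^{N-j}}\ge1$, with equality for $j=N$. Combining the two statements for $j=N$ gives $r_N^{s_1}=\eps$.

Below we write $\rho=\rho_{n,N}$. For any real $a$,
\begin{equation}\label{eq:D}
D=n\rho\,\ell^{a}\qquad\text{implies}\qquad\eps^2=\rho\,\ell^{-2as_N/d}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}(i)}
Put $T_n=n^{d/(2s+d)}$, so that $T_n\le n\rho$. By Theorem~\ref{thm:adapt}, it suffices to find an admissible design with at most $N$ subdomains, $T\le T_n$ and $\cA(B)+\Delta\preceq\rho$. Take $D=n\rho\,\ell^{-4/(1-\theta)}$. Then $D/n\approx\eps^2\approx\rho$ and $\eps^2\ge\rho$. By \eqref{eq:scales} and the definition of $\eta_0$,
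\begin{equation}\label{eq:rN}
r_N^d\ge n^{-\frac s{2s+d}\cdot\frac d{s_1}}=T_nn^{\eta_0-1}.
\end{equation}

\textbf{Step 1: separating the scales.} We may assume that
\begin{equation}\label{eq:sep}
D^{\theta^{N-1}}\ge\ell^3,\qquad\text{and hence}\qquad V_j\le\ell^{-3}V_{j-1}\quad(1\le j\le N).
\end{equation}
Indeed, the condition holds for $N=1$. If it fails for $N$, let $N'<N$ be the largest number of subdomains for which it holds. It fails for $N'+1$, and always $D\ge T_n^{1/2}$, so $n^{\theta^{N'}}\preceq1$. Thus $\rho_{n,N'}\le n^{2s\theta^{N'}/d}\rho_{n,N}\preceq\rho_{n,N}$, and we can replace $N$ by $N'$.

\textbf{Step 2: approximation.} Expand $u^*$ by (F4), and keep only the $O(r^{-d})$ terms of each level whose supports meet $\Omega$. If $p>2$, H\"older's inequality gives $|c_r|_2\le Cr^s$. So we may assume $p\le2$ and $|c_r|_p\le Cr^{s_1}$.

At each level, order the coefficients by decreasing modulus. Group them into \emph{blocks} of ranks $[M,2M)$, for $M=1,2,4,\dots$, and assign to such a block the volume $V=Mr^d$. Its coefficients have modulus at most $Cr^{s_1}M^{-1/p}$. Their Euclidean norm is therefore at most
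\[
Cr^{s_1}M^{-\delta}=Cr^sV^{-\delta}.
\]
Retain the blocks with $r^sV^{-\delta}\ge\eps$, and let $v\in C^2(\overline\Omega)$ be their sum. A retained block has $r^{s_1}\ge\eps$, so $r\ge r_N$ and $V\ge V_N$.

The levels $r\ge r_N$ contain at most $C\ell^2$ blocks. By Lemma~\ref{lem:embed}, each discarded block among them has $H^2$ norm at most $C\eps$. The finer levels contribute at most $C\sum_{r<r_N}r^{s_1}\le C\eps$. Hence $\|v-u^*\|_{H^2(\Omega)}\le C\ell^2\eps$.

\textbf{Step 3: budgets.} Label each retained block with the smallest $j\in\{1,\dots,N\}$ such that $V\ge V_j$. Then $r^s\ge\eps V_j^\delta=r_j^s$. Since $s<\alpha$,
\[
r^{-\alpha}\cdot r^sV^{-\delta}\le r_j^{s-\alpha}V_j^{-\delta}=\eps r_j^{-\alpha}.
\]
Let $v_j$ be the sum of the blocks with label at most $j$. By \eqref{eq:embed},
\[
\|v_j\|_\cW\le B_j:=\ell^{4+m/d}\eps r_j^{-\alpha}.
\]

\textbf{Step 4: subdomains.} Let $S_1=\Omega$. For $j\ge2$ and each term of level $r$ in a block with label $j$, mark the $O(1)$ dyadic cubes of side $r$ in $\Omega$ that meet its support. Also mark one arbitrary dyadic cube with volume in $(2^{-d}V_{j-1},V_{j-1}]$. Let $S_j$ be the union of the cubes marked for $j$. Blocks with label $j\ge2$ have $V<V_{j-1}$, so $2^{-d}V_{j-1}\le|S_j|\le C\ell^2V_{j-1}$. Put $\Omega_j=S_j\setminus\bigcup_{i>j}S_i$. By \eqref{eq:sep},
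\[
cV_{j-1}\le|\Omega_j|\le C\ell^2V_{j-1}.
\]
On $\Omega_j$ all blocks with larger labels vanish, so $v_j=v$ there. The pieces of $(v_1,\dots,v_N)$ thus form the $C^2$ function $v$. By (P2), $\cA(B)\le C\|v-u^*\|_{H^2}^2\preceq\rho$. Moreover $\alpha(2-2\gamma)=d\gamma$ and $(4+m/d)(2-2\gamma)\le4$. Therefore
\[
\Delta_j\preceq\Big(\frac{V_{j-1}}{nr_j^d}\Big)^\gamma\eps^{2-2\gamma}=\Big(\frac Dn\Big)^\gamma\eps^{2-2\gamma}\preceq\rho .
\]
Since $N\le\ell$, we get $\Delta\preceq\rho$.

\textbf{Step 5: admissibility.} A block with label $j\ge2$ has $V\le1$ and $r\ge(\eps V^\delta)^{1/s}$. Hence $M=Vr^{-d}\le V^{1-\theta}\eps^{-d/s}\le\eps^{-d/s}$. So at most $C\ell^2\eps^{-d/s}$ cubes are marked, and all have side at least $r_N$. Starting from $\Omega$, split every dyadic cube that strictly contains a marked cube. Each $\Omega_j$ is a union of cubes of the resulting partition. These cubes have side at least $r_N$, and their number satisfies
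\[
T\le C\ell^3\eps^{-d/s}=C\ell^3D^{s_N/s}\le C\ell^{-1}T_n\le T_n .
\]
Here we used $s_N/s\ge1-\theta$ and $(n\rho)^{s_N/s}\le T_n$. Finally, $h_j^d=|\Omega_j|/(n\Delta_j)\succeq V_{j-1}/D\ge r_N^d$. Since $\eta<\eta_0$, inequality \eqref{eq:rN} shows that the design is admissible. \qed

\subsection{Proof of Theorem \ref{thm:main}(ii)}
Take $D=n\rho\,\ell^a$, where $a=a(d,s,p)>0$ will be fixed at the end. We first assume $p<2$.

\textbf{Step 1: a family of solutions.} Choose disjoint cubes $G_0,\dots,G_N\subset\Omega$, where $G_j$ has side $V_j^{1/d}/(N+1)$. Split $G_j$ into $\lceil V_j^{1/d}/r_j\rceil^d$ equal cells. Split each cell into $\nu^d$ equal small cubes, where $\nu=\lceil\ell^4\rceil$. The cells have side at most $r_j$. By \eqref{eq:scales}, the side $t_j$ and the number $M_j$ of the small cubes satisfy
\[
\ell^{-6}r_j\le t_j\le r_j,\qquad V_jr_j^{-d}\le M_j\le n^C .
\]
Let $G_j^\circ$ be the union of the cores of these small cubes. Then $|G_j^\circ|=2^{-d}|G_j|\succeq V_j$. Given amplitudes $X_Q\in[-1,1]$ for the small cubes, put
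\[
u_j=a_jt_j^{d/2}\sum_{Q\subset G_j}X_Q\varphi_Q,\qquad a_j=\ell^{-6s-2}\eps V_j^{-1/2},\qquad u^*=\sum_{j=0}^Nu_j .
\]
For each integer $i\ge0$, the $W^{i,p}(\R^d)$ norm of $u_j$ is at most $C_ia_jt_j^{2-i}V_j^{1/p}$. Interpolation and \eqref{eq:scales} give
\[
\|u_j\|_{B^{s+2}_{p,\infty}}\le Ca_jt_j^{-s}V_j^{1/p}\le C\ell^{-2}\eps V_j^\delta r_j^{-s}=C\ell^{-2}.
\]
Also $\|u_j\|_{H^2}\le C\ell^{-2}\eps$. Since $N\le\ell$, we have $u^*\in\mathcal U$. By (P2), every design satisfies
\begin{equation}\label{eq:zero}
\cA(B/2)\le R_D(0)\le\eps^2\le\rho .
\end{equation}

\textbf{Step 2: a network of small norm matches little of a patch.} Put $\tau=\ell^{-2}$ and
\begin{equation}\label{eq:Bstar}
B_j^*=\ell^{-4}a_j\sqrt{M_j}\,r_j^{-m}\ \ge\ \ell^{-6s-6}\eps r_j^{-\alpha}.
\end{equation}
We claim that the amplitudes can be chosen so that, for every $j$,
\begin{equation}\label{eq:match}
\big|\{x\in G_j^\circ:|\cL v(x)-f(x)|\le\tau a_j\}\big|\le\frac{|G_j^\circ|}{2N}\qquad\text{whenever }\|v\|_\cW\le B_j^* .
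\end{equation}
Fix $j$, and take the $X_Q$ with $Q\subset G_j$ independent and uniform on $[-1,1]$. Let $\Phi(t)=\min\{1,(2-|t|/(\tau a_j))_+\}$. This function is $(\tau a_j)^{-1}$-Lipschitz, and it equals $1$ for $|t|\le\tau a_j$. For a function $e$, put
\[
\Psi(e)=\frac1{M_j}\sum_{Q\subset G_j}\frac1{|Q^\circ|}\int_{Q^\circ}\Phi(e-f)\,dx .
\]
The term of $Q$ depends only on $X_Q$. By \eqref{eq:bump}, for $x\in Q^\circ$ the value $f(x)$ is uniform on an interval of length at least $ca_j$. Hence $\E\Psi(e)\le C\tau$ for each fixed $e$.

Let $\Pi$ be the projection for the mesh of cells of $G_j$, and let $\mathcal R=\{\cL v-\Pi\cL v:\|v\|_\cW\le B_j^*\}$. For a fixed piecewise polynomial $\pi$, put $Y_\pi=\sup_{e\in\mathcal R}\Psi(\pi+e)$. We symmetrize over the cubes $Q$. Each core integral is an average over the points $x_Q+z$, with the same range of $z$ for all $Q$, and we move this average outside the supremum. Then (F1) and Lemma~\ref{lem:rad} give
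\[
\E Y_\pi\le C\tau+\frac2{M_j\tau a_j}\sup_z\E\sup_{e\in\mathcal R}\sum_Q\zeta_Qe(x_Q+z)\le C\tau+\frac{CB_j^*r_j^m\sqrt{\log n}}{\tau a_j\sqrt{M_j}}\le C\ell^{-3/2}.
\]
Changing one $X_Q$ changes $Y_\pi$ by at most $1/M_j$. So $Y_\pi-\E Y_\pi$ is sub-Gaussian with variance proxy $1/M_j$.

The functions $\Pi\cL v$ are bounded by $CB_j^*$ and lie in a space of dimension at most $CM_j\nu^{-d}$. They have a uniform $\tau^2a_j$-net of log-cardinality at most $CM_j\nu^{-d}\log n$. Replacing $\Pi\cL v$ by a nearest element $\pi$ of this net changes $\Psi$ by at most $\tau$. The maximal inequality now gives
\[
\E\sup_{\|v\|_\cW\le B_j^*}\Psi(\cL v)\le\tau+\E\max_\pi Y_\pi\le C\ell^{-3/2}+C\sqrt{\nu^{-d}\log n}\le C\ell^{-3/2}\le\frac1{2N}.
\]
Some choice of amplitudes therefore satisfies \eqref{eq:match}. We fix such a choice for each $j$. This defines $u^*$ independently of the data.

\textbf{Step 3: one sub-network serves two patches.} Work on the event of Theorem~\ref{thm:two} for this $u^*$. Let $\hat u$ be a trained network of a design in $\mathfrak F_N$. Suppose first that, for some $j$, we have $|\cL\hat u-f|>\tau a_j$ on at least a quarter of $G_j^\circ$. Then
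\[
\cE(\hat u)\ge\tfrac14\tau^2a_j^2|G_j^\circ|\succeq\eps^2\succeq\rho ,
\]
as required.

Otherwise, for every $j$, we have $|\cL\hat u-f|\le\tau a_j$ on at least three quarters of $G_j^\circ$. By \eqref{eq:match}, the sub-networks with $B_i\le B_j^*$ together account for at most half of $G_j^\circ$. Hence there is an index $i(j)$ with
\[
B_{i(j)}>B_j^*,\qquad|\Omega_{i(j)}|\ge\frac{|G_j^\circ|}{4N}\succeq V_j .
\]
There are $N+1$ patches and at most $N$ subdomains. So $i(j)=i(j')=i$ for some $j<j'$. Since $V_j\ge V_{j'-1}=Dr_{j'}^d$, inequality \eqref{eq:Bstar} gives
\begin{equation}\label{eq:pigeon}
|\Omega_i|\succeq Dr_{j'}^d,\qquad B_i\succeq\eps r_{j'}^{-\alpha}.
\end{equation}
The exponents of $\ell$ in \eqref{eq:pigeon} do not depend on $a$. The powers of $r_{j'}$ cancel in \eqref{eq:Delta}. By \eqref{eq:D}, there is thus $\kappa_1=\kappa_1(d,s)$ such that
\[
\Delta\ge\Delta_i\ge\ell^{-\kappa_1}\Big(\frac Dn\Big)^\gamma\eps^{2-2\gamma}=\ell^{-\kappa_1+a(\alpha-s_N)/(m+d)}\rho .
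\]
Because $m\ge s$, we have $(\alpha-s_N)/(m+d)\ge d/(2s+2d)$. By \eqref{eq:low}, \eqref{eq:zero} and $T/n\le\rho$, there is $\kappa_2=\kappa_2(d)$ with $\cE(\hat u)\ge\ell^{-\kappa_2}\Delta-2\rho$. The choice $a=(\kappa_1+\kappa_2+1)(2s+2d)/d$ gives $\cE(\hat u)\ge(\ell-2)\rho\ge\rho$.

\textbf{The case $p\ge2$.} Use only the patch $G_0$. Here $V_0=1$ and $r_0^s=\eps$, so Steps 1 and 2 are unchanged. Since $Dr_0^d=1$, the index $i(0)$ satisfies \eqref{eq:pigeon} with $j'=0$. The rest of Step 3 applies as before. \qed

\subsection{Proof of Theorem \ref{thm:exact}}
Regard $u^*$ as an element of $\cV(B/2)$. By (P2), $P(u^*)=0$.

For the upper bound, use the uniform dyadic mesh with the smallest side $h$ such that $h^d\ge(\log n)^5/n$. It refines the decomposition. If $v\in\cV(B)$ and $R_S(v)=0$, then $v-u^*\in\cV(2B)$, and $e=\cL(v-u^*)$ satisfies $\|e\|_n=0$. Lemma~\ref{lem:norm}, with $t=0$ and $z=\log^4n$, gives
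\[
\|e\|^2\le C\,\frac{\log^5n}n\,h^{2m}\sum_iB_i^2 .
\]
This is the claim, since $1+2m/d=2\alpha/d$.

For the lower bound, let the sample be regular. Choose one cube of each $\Omega_i$, and split it into dyadic cubes of side $r$, where $2^{-d}/(4n)<r^d\le1/(4n)$. These outnumber the samples in the cube, so one of them, $Q_i$, contains no sample. Add $c_1B_ir^\alpha\varphi_{Q_i}$ to the $i$-th sub-network of $u^*$. If $c_1$ is small, Lemma~\ref{lem:embed} shows that the result $v$ lies in $\cV(B)$. By (P1), $R_S(v)=0$. By \eqref{eq:bump}, $\cE(v)\ge cr^{2\alpha}\sum_iB_i^2$. \qed

\section{Related Work}
\subsection{Theory on PINNs and XPINNs}
The question studied here, and the idea of weighing local norms against local sample sizes, come from \cite{hu}. That analysis was extended to soft decompositions in \cite{apinn}, and \cite{deryck} bounds the error of XPINNs for the Navier--Stokes equations. Upper bounds for a single PINN include \cite{luoyang,xu,hashimoto}. Lu et al.\ \cite{lu} use the noisy residual model adopted here and prove that PINNs can be minimax on $L^2$-based Sobolev classes. This agrees with the case $p=2$ of Theorem~\ref{thm:main}. An adaptive decomposition algorithm is given in \cite{helfert}, and oracle inequalities for mixtures of experts in \cite{he}.

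\subsection{Spatial Adaptivity}
The gap between linear and nonlinear estimators for $p<2$ is due to Donoho and Johnstone \cite{dj}. The two endpoints $s_1$ and $s$ of our formula are their exponents. What is new in Theorem~\ref{thm:main} is that a norm-controlled network, although nonlinear, sits at the first endpoint, and that $s(1-\theta^N)$ is the exact law between the two.

Adaptive dyadic partitions reach minimax rates with polynomially many separately fitted pieces \cite{cart}, whereas we use about $\log\log n$ networks. A single ReLU network can also be spatially adaptive under other forms of control, namely a sparsity constraint \cite{suzuki} or weight decay on many parallel narrow sub-networks \cite{zhangwang}. Our lower bound concerns Barron norm control and does not apply to those estimators.

\subsection{Techniques}
The Fourier argument in Lemma~\ref{lem:embed} is Barron's \cite{barron}. The proof of Lemma~\ref{lem:norm} follows the chaining argument of Rudelson and Vershynin \cite{rv}, with the use of the fat-shattering dimension from \cite{sst}. The principle that an estimator which can fit noise must have a large error appears in \cite{chatterjee,bellec,kur}. Theorem~\ref{thm:adapt} is an instance of penalized model selection \cite{bbm}. For $N=1$, the exponent in Theorem~\ref{thm:exact} is that of Voigtlaender's sampling numbers \cite{voigt}. Geometric grids of scales with a $\log\log n$ threshold also occur in batched bandit problems \cite{batched}.

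\end{document}
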